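# Shifted Systems and the Optimal Modified Cholesky Perturbation from One Randomized LDLᵀ Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Cholesky algorithms try to make a symmetric $n\times n$ matrix $A$ positive definite by a small perturbation, for the price of one triangular factorization. The optimal perturbation is defined through the eigensystem of $A$. We show that one factorization nevertheless gives access to it. After a small random shift and $\widetilde O(n)$ random plane rotations, a single unpivoted $\mathrm{LDL^T}$ factorization allows $(A-zI)x=b$ to be solved in $\widetilde O(n^2)$ operations for every $z$ that exceeds a prescribed threshold in modulus and is at a fixed relative distance from the spectrum. Consequently, after $n^3/3+\widetilde O(n^2)$ operations, systems with a positive definite $A+E$ can be solved in $\widetilde O(n^2)$ operations each, where $E$ is within any prescribed tolerance of the optimal perturbation. Here $\widetilde O$ hides large powers of the logarithms of $n$ and the inverse tolerances. The results hold in exact arithmetic, with any fixed probability less than 1, and $A+E$ is represented implicitly. We also show that cheaply improving the factorization of Cheng and Higham as it stands, even to within a polynomial factor of the optimum, would give a nearly quadratic approximate definiteness test for arbitrary symmetric matrices.

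**Key words.** modified Cholesky factorization, shifted linear systems, matrix nearness, matrix functions, multilevel preconditioning, Kac's walk

**AMS subject classifications.** 65F05, 65F08, 65F60, 68W20

## 1. Introduction.

When Newton's method meets an indefinite Hessian $A\in\mathbb R^{n\times n}$, a standard remedy is to compute the step from a nearby positive definite matrix $A+E$. The best choice of $E$ is known. For $\delta\ge0$ let $\mu(A,\delta)$ be the least norm of a symmetric $E$ with $\lambda_{\min}(A+E)\ge\delta$. In both the 2-norm and the Frobenius norm the minimum is attained by

$$\Delta A=\max(\delta I-A,\,0),\tag{1.1}$$

where the maximum is applied to the eigenvalues [5, Thm. 3.1], [14]. Modified Cholesky algorithms are meant to do nearly as well without the eigensystem. They are customarily judged by four objectives [5], [22].

- **O1.** A safely positive definite matrix is left alone.
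- **O2.** Otherwise $\|E\|$ is close to the least possible value.
- **O3.** The condition number of $A+E$ is under control.
- **O4.** The leading term of the cost is that of one Cholesky factorization, $n^3/3$ operations.

For the algorithms of Gill, Murray, and Wright [11] and Schnabel and Eskow [22], the a priori bounds on $E$ are in terms of the entries of $A$ rather than $\mu(A,\delta)$. Cheng and Higham [5], developing an idea of Moré and Sorensen [19], aim directly at (1.1). They compute a block $\mathrm{LDL^T}$ factorization with bounded Bunch–Kaufman (BBK) pivoting [1] and apply (1.1) to $D$. Their bound compares $E$ with the optimum, but it contains $\kappa_2(LL^T)$, which can be exponential in $n$. They leave open whether a factorization with too large a perturbation can be improved cheaply, noting that the eigensystem is the fallback.

The purpose of this work is to show that a suitably prepared factorization can be improved all the way to (1.1). We compute

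$$Q^T(A-\xi I)Q=LDL^T,\tag{1.2}$$

where $\xi$ is a small random number, $Q$ is a product of $\widetilde O(n)$ random plane rotations, and $D$ is diagonal. Scale so that $\|A\|_2\le1$, and fix a threshold $\tau$. Our main result, Theorem 4.1, is that these factors suffice to solve $(A-zI)x=b$ in $\widetilde O(n^2)$ operations for all $z$ with $|z|\ge\tau$ whose distance from the spectrum is a fixed fraction of $|z|$. Nothing else is assumed about $A$.

Contour integration then gives products with the optimally modified matrix, its inverse, and its square root (Theorem 5.2). For indefinite $A$, objective (O2) is met with the factor $1+\varepsilon$ in both norms, and the work beyond the one factorization is $\widetilde O(n^2)$, with polylogarithmic dependence on $1/\varepsilon$ and $1/\delta$.

The method rests on the diagonal blocks of $L$, which already contain factorizations of many Schur complements. For each imaginary shift there is a short interval of indices, which we call a window, such that the shift can be ignored before the window and the matrix can be ignored after it. If the window is $\rho$ times smaller than the matrix, the resulting preconditioner needs about $\rho$ iterations. Each iteration calls for a shifted solve on the window, where a matrix–vector product is $\rho^2$ times cheaper. Recursion therefore has nearly quadratic cost.

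Theorem 6.1 gives the other half of the answer to Cheng and Higham's question. Any symmetric matrix can be embedded in a slightly larger one whose BBK factorization is known in advance, so in the worst case that factorization is no help in finding a good perturbation.

Three restrictions should be kept in mind.

1. We count operations in exact arithmetic, with elementary functions and random numbers at unit cost.
2. The failure probability $p$ can be prescribed, but the overhead is polynomial in $1/p$, and the powers of the logarithms are large. The notation $\widetilde O$ treats $p$ as fixed.
3. We provide routines for multiplying and solving with the modified matrix. We do not form its entries or its triangular factor.

Throughout, $\|\cdot\|$ is the 2-norm, and $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## 2. The rotation strategy.

Let $n\ge2$, $\|A\|\le1$, and $\tau,p\in(0,1/2]$. Put

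$$\Lambda=\lceil C_0\,p^{-1}\log(n/\tau)\rceil,\qquad \beta=\frac{8n^2}{p\tau},\tag{2.1}$$

where $C_0$ is a sufficiently large absolute constant. The constants $C$ and $c$ do not depend on $C_0$. Note that $\log\beta\le C\Lambda/C_0$.

A *random rotation* on an index set $J$ is a Givens rotation through a uniformly distributed angle, in the plane of a uniformly chosen pair of indices from $J$. All random choices below are independent.

**Algorithm RF** (rotate and factorize). *Given $A$, $\tau$, and $p$, this algorithm computes* (1.2) *together with a tree of index intervals.*

1. Choose $\xi$ uniformly from $[0,\tau]$ and set $B:=A-\xi I$.
2. Visit $\{1,\dots,n\}$. A visit to an interval $J$ of length $m\le\Lambda^{46}$ does nothing, and $J$ is a leaf. If $m>\Lambda^{46}$, the visit has three parts.
   - (a) Set $B:=Q_J^TBQ_J$, where $Q_J$ is a product of $m\Lambda^{33}$ random rotations on $J$.
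   - (b) Choose a uniformly random residue class modulo $h=\lceil m/\Lambda^9\rceil$. Cut $J$ after its $j$th element for each $j$ in this class with $0<j<m$.
   - (c) Visit the resulting pieces, which are the children of $J$.
3. Compute $B=LDL^T$ without pivoting.

The tree has depth at most $\log_2n$ and at most $2n$ nodes. There are $O(n\Lambda^{34})$ rotations, so step 2 costs $O(n^2\Lambda^{34})$ operations. No rotations are used unless $n>\Lambda^{46}$, so a product of $Q$ or $Q^T$ with a vector costs $O(n^2)$.

Write $B_j$ for the leading principal submatrix of $B$ of order $j$. The leading principal submatrices of $Q^TAQ$ have at most $n^2$ eigenvalues in all, and $\xi$ is independent of them. Hence the factorization exists with probability 1, and with probability at least $1-2n^2/(\beta\tau)=1-p/4$,

$$\|B_j^{-1}\|\le\beta,\qquad j=1\colon n.\tag{2.2}$$

For an interval $J=\{a+1,\dots,b\}$, let

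$$S_J=L_{JJ}D_{JJ}L_{JJ}^T.$$

This is the Schur complement of $B_a$ in $B_b$. A product or solve with it costs $O(|J|^2)$ operations. Since $\|B\|\le2$ and $S_J^{-1}$ is a submatrix of $B_b^{-1}$, (2.2) implies

$$\|S_J\|\le5\beta,\qquad \|S_J^{-1}\|\le\beta.\tag{2.3}$$

Rotations on disjoint intervals commute. A rotation on an interval disjoint from $J$ leaves $S_J$ unchanged, while a rotation within $J$ acts on $S_J$ by similarity. At an internal node $J$ we therefore have

$$S_J=O^TQ_J^TS_J^0Q_JO,\tag{2.4}$$

with $Q_J$ restricted to $J$. Here $S_J^0$ depends only on $A$, $\xi$, and the choices made at the proper ancestors of $J$. The matrix $O$ is orthogonal and block diagonal, with one block for each child.

## 3. The window preconditioner.

Let $S\in\mathbb R^{m\times m}$ be symmetric and let $t>0$. A window $\{a+1,\dots,b\}$ partitions $S$ into $3\times3$ blocks, the outer ones possibly empty. With $T=\operatorname{diag}(I_a,0,-I_{m-b})$, define

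$$N=(S+itI)+T(S-itI)=\begin{bmatrix}2S_{11}&2S_{12}&2S_{13}\\ S_{21}&S_{22}+itI&S_{23}\\0&0&2itI\end{bmatrix}.$$

If $S_{11}$ is nonsingular, the solution of $Nx=v$ is

$$\begin{aligned}
x_3&=v_3/(2it),\qquad f_1=v_1/2-S_{13}x_3,\qquad f_2=v_2-S_{23}x_3,\\
x_2&=(S'+itI)^{-1}(f_2-S_{21}S_{11}^{-1}f_1),\\
x_1&=S_{11}^{-1}(f_1-S_{12}x_2),
\end{aligned}\tag{3.1}$$

where $S'=S_{22}-S_{21}S_{11}^{-1}S_{12}$. The only shifted system in (3.1) has the size of the window.

The Cayley transform $U=(S-itI)(S+itI)^{-1}$ is unitary and complex symmetric, and

$$N(S+itI)^{-1}=I+TU.\tag{3.2}$$

This matrix has norm at most 2. The next theorem bounds its smallest singular value when $S$ has been randomly rotated and the window covers a certain index $k$ with a margin $d$. For $h/d$ fixed, the bound is linear in the relative size of the window. This is what makes the recursion possible.

**Theorem 3.1.** *Let $S$, $t$, and $U$ be as above, and let $1\le d\le h\le m$ be integers. There is an index $k\in\{0,\dots,m\}$, depending only on $S$, $t$, and $d$, with the following property. Fix integers $0\le a\le k\le b\le m$ such that*

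$$k-a\ge\min(d,k),\qquad b-k\ge\min(d,m-k),\qquad b-a\le h.\tag{3.3}$$

*If $Q$ is Haar distributed on $SO(m)$, then with probability at least $1-C\exp(-cd^4/m^3)$,*

$$\sigma_{\min}(I+TQ^TUQ)\ge c\Big(\frac dh\Big)^2\frac dm .$$

The proof uses two tools. The first is concentration on $SO(m)$ [18, Thm. 5.17]: if a real function $f$ is $K$-Lipschitz in the Frobenius norm, then

$$\Pr\{|f(Q)-\mathbb Ef(Q)|\ge s\}\le2\exp\big(-(m-2)s^2/(24K^2)\big).\tag{3.4}$$

The second is a sketching estimate of a familiar kind (cf. [6]).

**Lemma 3.2.** *Let $\Phi$ be $\sqrt\ell$ times $r$ fixed rows of a Haar distributed matrix in $O(\ell)$, and let $s\ge r$. For a fixed matrix $G$, each of the following holds with probability at least $1-2e^{-s}$.*

(a) *If $G\in\mathbb R^{\ell\times\ell}$ is symmetric, then $\|\Phi G\Phi^T-(\operatorname{tr}G)I\|\le8\sqrt s\,\|G\|_F+16s\|G\|$.*

(b) *If $G$ is complex with $\ell$ rows, then $\|\Phi G\|\le C(\|G\|_F+\sqrt s\,\|G\|)$.*

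*Proof.* For a real unit vector $x$ we have $\Phi^Tx=\sqrt\ell\,\theta$ with $\theta$ uniform on the sphere. A standard Gaussian vector can be written $g=\|g\|\theta$ with independent factors, and $\mathbb E\|g\|^2=\ell$. Jensen's inequality and the Gaussian bound in [3, Example 2.12] give, for $2|\lambda|\|G\|<1$,

$$\log\mathbb Ee^{\lambda(\ell\theta^TG\theta-\operatorname{tr}G)}\le\log\mathbb Ee^{\lambda(g^TGg-\operatorname{tr}G)}\le\frac{\lambda^2\|G\|_F^2}{1-2|\lambda|\|G\|}.$$

Hence $|\ell\theta^TG\theta-\operatorname{tr}G|\le2\sqrt u\|G\|_F+2u\|G\|$ except with probability $2e^{-u}$. Take $u=4s$ and a union bound over a $1/4$-net of at most $9^r$ vectors $x$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net, which proves (a).

For (b), apply (a) to the entrywise real part of $GG^*$ and use $GG^*\preceq GG^*+\overline{GG^*}$. □

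*Proof of Theorem 3.1.* Let $\gamma\in(0,1)$ be a small absolute constant, to be fixed in step 2. We may assume that $d^4/m^3$ exceeds a large constant depending on $\gamma$, since otherwise the assertion is vacuous for suitable $C$. Note that $d\ge d^3/m^2\ge d^4/m^3$.

Put $V=Q^TUQ$. Because $S$ commutes with a reflector, $V$ has the same distribution as it would for $Q$ Haar distributed on $O(m)$.

*Step 1: choice of $k$.* For $k=0\colon m$ define

$$\Sigma_k=\operatorname{diag}(I_k,-I_{m-k}),\qquad \Gamma_k=\gamma d\operatorname{diag}\Big(\frac{I_k}{\max(k,d)},\frac{I_{m-k}}{\max(m-k,d)}\Big),$$

$$R_k=(I+\Gamma_k+V^*\Sigma_k)^{-1}.$$

Set $\gamma_0=\gamma d/m$. The Hermitian part of $I+V^*\Sigma_k$ is positive semidefinite and $\Gamma_k\succeq\gamma_0I$, so $\|R_k\|\le\gamma_0^{-1}$. Each diagonal entry of $R_k$, and each average of such entries, is therefore a $2\gamma_0^{-2}$-Lipschitz function of $Q$. By (3.4), any one of these quantities lies within $1/2$ of its mean except with probability $4\exp(-c\gamma^4d^4/m^3)$.

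For $O\in O(k)\times O(m-k)$, replacing $V$ by $O^TVO$ preserves its distribution and replaces $R_k$ by $O^TR_kO$. Thus the first $k$ diagonal entries of $R_k$ have a common mean $r_k^-$, and the others have a common mean $r_k^+$. We claim that

$$\min(|r_k^-|,|r_{k-1}^+|)\le2,\qquad k=1\colon m.\tag{3.5}$$

Let $F=R_k^{-1}$, and obtain $F'$ from $F$ by substituting the $k$th column of $R_{k-1}^{-1}$. The $k$th columns of $F$ and $F'$ sum to $\zeta e_k$ with $\zeta\ge2$. Hence $\det F+\det F'$ is $\zeta$ times their common $(k,k)$ cofactor, and Cramer's rule gives

$$\min\big(|(F^{-1})_{kk}|,\,|(F'^{-1})_{kk}|\big)\le1 .$$

Here $F'=I+\Gamma'+V^*\Sigma_{k-1}$, where $\Gamma'\succeq\gamma_0I$ is diagonal and $\|\Gamma'-\Gamma_{k-1}\|\le\gamma/d$. So $F'$ is indeed nonsingular, and

$$\|F'^{-1}-R_{k-1}\|\le\frac{\gamma}{d\gamma_0^2}=\frac{m^2}{\gamma d^3}\le\frac12 .$$

With positive probability both $(R_k)_{kk}$ and $(R_{k-1})_{kk}$ are within $1/2$ of their means. This proves (3.5).

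Let $k$ be the least index in $\{0,\dots,m-1\}$ with $|r_k^+|\le2$, or $k=m$ if there is none. If $k>0$, then $|r_{k-1}^+|>2$, so $|r_k^-|\le2$ by (3.5). From now on we drop the subscript $k$ and put

$$W=V^*\Sigma,\qquad M=\Gamma^{1/2}R\,\Gamma^{1/2}.$$

The subscripts $-$ and $+$ refer to the first $k$ and the last $m-k$ indices. Empty blocks are omitted.

The Hermitian part of $M^{-1}$ is at least $I$, so $M^*M\preceq(M+M^*)/2$. Outside an event of the probability allowed in the theorem, the averages of the diagonal entries of $R_{--}$ and $R_{++}$ have modulus at most 3. Then

$$\|M\|\le1,\qquad|\operatorname{tr}M_{--}|,\ |\operatorname{tr}M_{++}|\le3\gamma d,\qquad\|M\|_F^2\le6\gamma d.\tag{3.6}$$

Moreover, $\Sigma R=((I+\Gamma)\Sigma+V^*)^{-1}$ is complex symmetric, and hence so are $M_{--}$ and $M_{++}$.

*Step 2: the window is a sketch for $M$.* Let $\Psi=\operatorname{diag}(\Psi_-,\Psi_+)$ consist of rows $a+1\colon b$ of $(\gamma d)^{1/2}\Gamma^{-1/2}$. We show that, outside a further event of probability $Ce^{-cd}$,

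$$\|\Psi M\|,\ \|M\Psi^T\|\le C\sqrt h,\qquad\|\Psi M\Psi^T\|\le Ch,\tag{3.7}$$

$$d^{-1/2}\|\Psi Mw\|\ge\tfrac12\|Mw\|-\tfrac14\|w\|\quad\text{for all }w\in\mathbb C^m.\tag{3.8}$$

By the invariance noted in step 1, we may fix $M$ satisfying (3.6) and multiply $\Psi_-$ and $\Psi_+$ on the right by independent Haar orthogonal matrices. If the corresponding block of $M$ has order at least $d$, then $\Psi_\pm$ is a matrix $\Phi$ as in Lemma 3.2, with between $d$ and $h$ rows. Otherwise (3.3) shows that $\Psi_\pm$ is $\sqrt d$ times a square orthogonal matrix, and the estimates required of it below are immediate.

The first two bounds in (3.7) follow from Lemma 3.2(b) with $s=h$. For the diagonal blocks of $\Psi M\Psi^T$, apply Lemma 3.2(a) to the real and imaginary parts of $M_{--}$ and $M_{++}$.

For an off-diagonal block, $G=M_{-+}\Psi_+^T$ satisfies $\|G\|\le C\sqrt h$ by Lemma 3.2(b). It has at most $h$ columns, so $\|G\|_F\le Ch$. Conditioning on $\Psi_+$ and using (b) again gives $\|\Psi_-G\|\le Ch$. The other off-diagonal block is treated in the same way.

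For (3.8), form $\Psi_0$ by keeping $d$ rows of each of $\Psi_\pm$, or all rows if there are fewer. Split the singular value decomposition as $M=M_1+M_2$, where $M_1$ contains the singular values exceeding $\gamma^{1/4}$. Lemma 3.2(b) with $s=d$ gives

$$\|\Psi_0M_2\|\le C\gamma^{1/4}\sqrt d,$$

with $C$ independent of $\gamma$.

By (3.6), $\operatorname{rank}M_1\le6\sqrt\gamma\,d$. In each block, the real and imaginary parts of the vectors in the range of $M_1$ lie in a real subspace of dimension at most $12\sqrt\gamma\,d$. Let $Y$ be an orthonormal basis of that subspace, and let $\Phi_0$ be the corresponding block of $\Psi_0$. Then $Y^T\Phi_0^T\Phi_0Y$ is distributed as $\Phi G\Phi^T$ in Lemma 3.2(a), where $G$ is an orthogonal projector of rank $d$ and $r\le12\sqrt\gamma\,d$. For small $\gamma$ we may take $s=d/400$, obtaining $\|Y^T\Phi_0^T\Phi_0Y-dI\|\le d/2$.

Thus $\|\Psi_0x\|\ge\frac12\sqrt d\,\|x\|$ on the range of $M_1$, and

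$$d^{-1/2}\|\Psi Mw\|\ge\tfrac12\|M_1w\|-C\gamma^{1/4}\|w\|\ge\tfrac12\|Mw\|-(C+\tfrac12)\gamma^{1/4}\|w\|.$$

Fixing $\gamma$ small enough gives (3.8).

*Step 3: the lower bound.* Let $P$ be the coordinate projector onto the window. Since $T\Sigma=I-P$, we have $(I+TV)W=I-P+W$. As $W$ is unitary, it suffices to bound $\|g\|$ from below, where

$$g=(I-P+W)u,\qquad\|u\|=1.$$

Write $u_2=u(a+1\colon b)$. Taking squared norms in $(I-P)u=g-Wu$ gives

$$\|u_2\|^2\le2\|g\|.\tag{3.9}$$

Put $w=\Gamma^{1/2}u$. From $(I+\Gamma+W)u=\Gamma u+g+Pu$ we obtain

$$w=Mw+y,\qquad y=M\Gamma^{-1/2}g+(\gamma d)^{-1/2}M\Psi^Tu_2 .$$

Also $\Psi w=(\gamma d)^{1/2}u_2$. By (3.7), each of $\|y\|$, $d^{-1/2}\|\Psi y\|$, and $d^{-1/2}\|\Psi w\|$ is at most

$$C\,\frac hd\,\big(\gamma_0^{-1/2}\|g\|+\|u_2\|\big).\tag{3.10}$$

By (3.8),

$$\tfrac14\|w\|-\tfrac12\|y\|\le\tfrac12\|Mw\|-\tfrac14\|w\|\le d^{-1/2}\|\Psi(w-y)\|,$$

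so $\|w\|$ also has a bound of the form (3.10). Using $\|w\|^2\ge\gamma_0$ and (3.9), we find

$$1\le C\Big(\frac hd\Big)^2\Big(\frac{\|g\|^2}{\gamma_0^2}+\frac{\|g\|}{\gamma_0}\Big).$$

Hence $\|g\|\ge c(d/h)^2\gamma_0$. □

A Haar matrix would cost $O(n^3)$ operations to apply to $A$, so we must pass to short products of rotations. Multiplying repeatedly by random rotations is Kac's walk on $SO(m)$. Its transition operator $\mathcal K$ on $L^2(SO(m))$ is an average of orthogonal projectors, and its spectral gap is $(m+2)/(2m(m-1))\ge1/(2m)$ [4], [17].

Pillai, Smith, and Vaikuntanathan [21] have shown that polynomials of low degree cannot distinguish a short Kac walk from Haar measure. The version needed here follows from the gap. The polynomials of degree at most $e$ in the matrix entries form a translation-invariant space of dimension at most $(m^2+1)^e$. The squares of an orthonormal basis of this space sum to a constant, its dimension, so $\|f\|_\infty\le(m^2+1)^{e/2}\|f\|_{L^2}$ on the space. Apply this to $\mathcal K^s(f-\mathbb E_{\rm Haar}f)$. For a product $Q_s$ of $s$ random rotations it gives

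$$|\mathbb Ef(Q_s)-\mathbb E_{\rm Haar}f|\le(m^2+1)^{e/2}\exp\big(-s/(2m)\big)\|f\|_\infty.\tag{3.11}$$

**Corollary 3.3.** *Fix $t>0$ and a real symmetric $S$ of order $m$, where $\Lambda^{46}<m\le n$. Generate $Q_J$ and the cuts as in one visit of Algorithm RF. With probability at least $1-5\Lambda^{-2}$, some piece, taken as the window, satisfies*

$$\sigma_{\min}(I+TQ_J^TUQ_J)\ge\Lambda^{-16}.$$

*Proof.* Take $d=\lceil h/\Lambda^2\rceil$, and let $k$ be given by Theorem 3.1. The probability of a cut strictly between $k-d$ and $k+d$ is at most $2d/h\le4\Lambda^{-2}$. If there is no such cut, one piece satisfies (3.3). Condition on the cuts, which are independent of $Q_J$, and use that piece.

We have $h/d\le\Lambda^2$, $m/d\le\Lambda^{11}$, and $d^4/m^3\ge\Lambda^2$. Put

$$Z(Q)=I+TQ^TUQ,\qquad q=\Lambda^{32},\qquad f(Q)=\operatorname{tr}\big[(I-Z^*Z/4)^q\big].$$

Then $0\le f\le m$, and $f$ has degree at most $4q$. For Haar $Q$, Theorem 3.1 gives $\sigma_{\min}(Z)\ge c\Lambda^{-15}$ except with probability $Ce^{-c\Lambda^2}$. Hence $\mathbb E_{\rm Haar}f\le Cme^{-c\Lambda^2}$.

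Since $\log m\le\Lambda/C_0$, the right side of (3.11) with $s=m\Lambda^{33}$ is at most $\exp(-\Lambda^{33}/4)$. Finally, $\sigma_{\min}(Z)<\Lambda^{-16}$ implies $f\ge(1-1/(4q))^q\ge3/4$. By Markov's inequality this has probability at most $\Lambda^{-2}$ when $C_0$ is large. □

## 4. Solving shifted systems.

We use Chebyshev iteration on the normal equations [12] in the following form. Given $0<\sigma_1<\sigma_2$ and $\varepsilon\in(0,1/2]$, there is a polynomial $\phi$ of degree $O((\sigma_2/\sigma_1)\log(1/\varepsilon))$ such that

$$\|I-YY^*\phi(YY^*)\|\le\varepsilon\tag{4.1}$$

for every square $Y$ with singular values in $[\sigma_1,\sigma_2]$.

Let $\varepsilon_0=c\beta^{-8}$, with $c$ small, and $\varepsilon_1=\varepsilon_0\beta^{-2}$. The next algorithm finds good windows by trial, so the index $k$ of Theorem 3.1 never has to be computed. Except at the leaves, its matrices are held as routines for multiplying by the matrix and its conjugate transpose.

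**Algorithm SS** (shifted solver). *Given the output of Algorithm RF and $t\in[\tau,8)$, this algorithm tries to assign to each node $J$ an approximate inverse $X_J$ of $S_J+itI$.*

1. At each leaf compute $X_J=(S_J+itI)^{-1}$ directly.
2. Process the internal nodes $J$ from the bottom up. For each child $J'$ that has been assigned a matrix, do the following.
   - (a) Let $\widetilde N$ be the map $v\mapsto x$ in (3.1), with $S=S_J$, window $J'$, and $X_{J'}$ in place of $(S'+itI)^{-1}$. Note that $S'=S_{J'}$.
   - (b) Set $Y=(S_J+itI)\widetilde N$ and $X=\widetilde NY^*\phi(YY^*)$, where $\phi$ is the polynomial for $[1/4,2\Lambda^{16}]$ and the tolerance $\varepsilon_1$.
   - (c) Draw $g$ uniformly from the complex unit sphere. If $\|g-(S_J+itI)Xg\|\le\varepsilon_1$, set $X_J:=X$ and move to the next node.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric with $\|A\|\le1$, let $\tau,p\in(0,1/2]$, and let $\Lambda$ be given by* (2.1). *Run Algorithm RF, followed by Algorithm SS for $t=\tau,2\tau,4\tau,\ldots$ with $t<8$. This requires one $\mathrm{LDL^T}$ factorization of order $n$ and $O(n^2\Lambda^{47})$ other operations.*

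*With probability at least $1-p$, the following then holds simultaneously for all given $z\in\mathbb C$, $\chi\ge1$, and $\varepsilon\in(0,1/2]$ such that*

$$|z|+\tau\le\chi\operatorname{dist}(z,\lambda(A)).\tag{4.2}$$

*A matrix $X_z$ with $\|I-(A-zI)X_z\|\le\varepsilon$, or its conjugate transpose, can be applied to any vector in $O(n^2\Lambda^{17}\chi\log(1/\varepsilon))$ operations.*

*Proof. Cost.* Let $\mathcal C(m)$ bound the cost of a product with $X$ or $X^*$ for any candidate at a node of length at most $m$. The degree of $\phi$ is at most $C\Lambda^{16}\log\beta\le C\Lambda^{17}/C_0$. Thus a product makes at most $\Lambda^{17}$ calls to $\widetilde N$ or $\widetilde N^*$. Each call takes $O(m^2)$ operations and one product at a single child, so

$$\mathcal C(m)\le\Lambda^{17}\big(Cm^2+\mathcal C(2m/\Lambda^9)\big).$$

Products at a leaf cost $O(m^2)$. Since $\Lambda^{17}(2/\Lambda^9)^2\le1/2$, induction gives $\mathcal C(m)=O(\Lambda^{17}m^2)$.

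A node has $O(\Lambda^9)$ children, and $\sum_J|J|^2=O(n^2)$. For each $t$ the tests therefore cost $O(n^2\Lambda^{26})$, and the leaves cost $O(n^2\Lambda^{46})$. There are $O(\log(1/\tau))$ values of $t$, which gives the stated total.

*Accepted matrices are accurate.* Suppose that a candidate has a residual matrix of norm greater than $\varepsilon_0$, with leading right singular vector $u$. It can pass the test only if $|u^*g|\le\beta^{-2}$, which has probability at most $n\beta^{-4}$. There are at most $2n\beta$ tests in all. So with probability at least $1-p/4$ every assigned matrix satisfies

$$\|I-(S_J+itI)X_J\|\le\varepsilon_0.\tag{4.3}$$

*There is a good path.* Fix $t$. Call a child $J'$ of $J$ good if the matrix (3.2), for $S=S_J$ and window $J'$, has smallest singular value at least $\Lambda^{-16}$. The matrix $O$ in (2.4) commutes with $T$, so it does not affect this property.

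Conditional on $\xi$ and the choices at the proper ancestors of $J$, Corollary 3.3 applies to $S_J^0$. We may therefore descend from the root, always to the first good child, with probability at most $5\Lambda^{-2}$ of being stopped at each level. Summed over the levels and the values of $t$, the failure probability is at most $C\log^2(n/\tau)/\Lambda^2\le p/4$.

*The root is assigned a matrix.* Assume (2.2), (4.3), and the existence of these paths. Together they hold with probability at least $1-p$. Let $J'$ be a good child of $J$ that has been assigned a matrix. By (3.2), the singular values of $(S_J+itI)N^{-1}$ lie in $[1/2,\Lambda^{16}]$.

We compare this matrix with $Y$, using (2.3), which also applies to $S_{11}$, and $\beta^{-1}\le t\le\beta$. For $\|v\|=1$, the vector to which $(S'+itI)^{-1}$ is applied in (3.1) has norm at most $C\beta^4$. By (4.3) the error in $x_2$ is at most $C\beta^5\varepsilon_0$, and so the error in $x$ is at most $C\beta^7\varepsilon_0$. Hence

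$$\|Y-(S_J+itI)N^{-1}\|\le C\beta^8\varepsilon_0\le\tfrac14 .$$

The singular values of $Y$ thus lie in $[1/4,2\Lambda^{16}]$, and by (4.1) the candidate from $J'$ passes its test. So $J$ is assigned a matrix, from $J'$ or from an earlier child. By induction along the path, so is the root, where $S_J=B$.

*General shifts.* For $|z|>3$ use the Neumann series. Otherwise put $z'=z-\xi$, and take the least of our values of $t$ with $t\ge|z'|$. Then $t\le2(|z|+\tau)$. For every eigenvalue $\lambda$ of $B$, (4.2) gives

$$|\lambda-z'|/\sqrt2\le|\lambda+it|\le|\lambda-z'|+2t\le(1+4\chi)|\lambda-z'|.$$

Let $X$ be the root matrix for this $t$. By (4.3), the singular values of $Y=(B-z'I)X$ lie in $[1/(10\chi),3]$. With the corresponding polynomial from (4.1), take $X_z=QXY^*\phi(YY^*)Q^T$. □

For any $A$, condition (4.2) holds with $\chi=2$ for every imaginary $z$ with $|z|\ge\tau$. It holds with $\chi=4$ for all the matrices $A+\sigma I$ with $\sigma\ge\max(\tau,-2\lambda_{\min}(A))$. In particular, for positive semidefinite $A$ one factorization serves the whole regularization path $\sigma\ge\tau$.

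## 5. The modified Cholesky algorithm.

We first pass from resolvents to functions that may have a corner at the origin. The use of contour quadrature for this purpose is standard; see Hale, Higham, and Trefethen [13] for more efficient rules.

**Theorem 5.1.** *Let $f:\mathbb R\to\mathbb R$ satisfy $f(\pm x)=f(0)+f_\pm(x)$ for $x>0$, where $f_\pm$ are analytic in $\operatorname{Re}z>0$ and $|f_\pm(z)|\le\nu|z|$ there. Assume that $f_\pm$ can be evaluated at unit cost. On the event of Theorem 4.1, a real symmetric $X$ with*

$$\|X-f(A)\|\le C\nu\tau$$

*can be applied to any vector in $O(n^2\Lambda^{20})$ operations.*

*Proof.* Define $f_\pm(x)=0$ for $x\le0$, so that $f(A)=f(0)I+f_+(A)+f_-(-A)$. It suffices to treat $f_+(A)$.

On the boundary of the triangle with vertices $0$ and $2\pm2i$ we have $\operatorname{dist}(z,[-1,1])\ge|z|/3$. For $x\in[-1,1]$, integration around this boundary gives

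$$f_+(x)=\frac1{2\pi i}\oint\frac{f_+(z)}{z-x}\,dz.$$

The vertex at the origin is harmless, because the integrand is bounded near it within the triangle. On the contour the integrand is bounded by $3\nu$, so omitting the part with $|z|<\tau$ causes an error of at most $\nu\tau$.

Divide the rest into $O(\log(1/\tau))$ segments, each of length at most $|z_0|/10$, where $z_0$ is its midpoint. On the disc $|z-z_0|\le|z_0|/5$ the integrand is analytic and bounded by $9\nu$. Its Taylor series therefore converges geometrically on the segment, uniformly in $x$. Gauss quadrature with $O(\log(1/\tau))$ nodes on each segment yields

$$\Big\|f_+(A)-\sum_jw_jf_+(z_j)(z_jI-A)^{-1}\Big\|\le C\nu\tau,\qquad\sum_j|w_j|\le C.$$

All $O(\log^2(1/\tau))$ nodes satisfy (4.2) with $\chi=6$. Replace each resolvent by $-X_{z_j}$ with $\varepsilon=\tau$. This changes it by at most $3\tau/|z_j|$, and changes the sum by at most $C\nu\tau$. Taking the entrywise real part of the Hermitian part does not increase the error. □

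**Algorithm OMC** (optimal modified Cholesky, in implicit form). *Given a symmetric $A$ with $\|A\|\le1$, $\delta\in(0,1]$, and $\varepsilon,p\in(0,1/2]$, this algorithm provides routines that apply approximations $X^{(\alpha)}$ to $(A+\Delta A)^\alpha$ for $-1\le\alpha\le1$.*

1. Carry out the computation of Theorem 4.1 for $(A-\delta I)/2$, with $\tau=c\,\varepsilon\delta^3/n$ and $c$ sufficiently small.
2. Let $X^{(\alpha)}$ be the matrix of Theorem 5.1 for $f(x)=(\delta+2\max(x,0))^\alpha$.

**Theorem 5.2.** *Algorithm OMC uses one $\mathrm{LDL^T}$ factorization of order $n$ and $O(n^2\Lambda^{47})$ other operations, where $\Lambda=O(p^{-1}\log(n/(\varepsilon\delta)))$. With probability at least $1-p$, each $X^{(\alpha)}$ can be applied in $O(n^2\Lambda^{20})$ operations and*

$$\|X^{(\alpha)}-(A+\Delta A)^\alpha\|\le\frac{\varepsilon\delta}{2n},\qquad-1\le\alpha\le1.\tag{5.1}$$

*In that case $X^{(-1)}=(A+E)^{-1}$ for a real symmetric $E$ satisfying*

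$$\|E-\Delta A\|_F\le\varepsilon\delta.\tag{5.2}$$

*Proof.* We have $f((A-\delta I)/2)=(A+\Delta A)^\alpha$, with $f_-=0$ and $f_+(z)=(\delta+2z)^\alpha-\delta^\alpha$. In the right half-plane $|f_+'|\le2\delta^{\alpha-1}\le2\delta^{-2}$. Theorem 5.1 with $\nu=2\delta^{-2}$ gives (5.1).

Since $\delta I\preceq A+\Delta A\preceq I$, (5.1) implies $X^{(-1)}\succeq I/2$. Define $E=(X^{(-1)})^{-1}-A$. Then

$$E-\Delta A=(X^{(-1)})^{-1}\big((A+\Delta A)^{-1}-X^{(-1)}\big)(A+\Delta A),$$

which has 2-norm at most $\varepsilon\delta/n$. This gives (5.2). □

We can now assess the four objectives on the event of Theorem 5.2.

For (O1), if $\lambda_{\min}(A)\ge\delta$ then $\Delta A=0$. All that remains of $E$ is the backward error of the iteration, of norm at most $\varepsilon\delta$.

For (O2), if $A$ is not positive definite then $\mu(A,\delta)\ge\delta$ in either norm, so

$$\|E\|_2\le(1+\varepsilon)\mu_2(A,\delta),\qquad\|E\|_F\le(1+\varepsilon)\mu_F(A,\delta).\tag{5.3}$$

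For (O3), (5.2) gives $\lambda_{\min}(A+E)\ge(1-\varepsilon)\delta$ and

$$\kappa_2(A+E)\le\frac{1+\varepsilon}{1-\varepsilon}\max\Big(1,\frac{\lambda_{\max}(A)}{\delta}\Big).\tag{5.4}$$

For (O4), if $p$ is fixed and $1/\varepsilon$ and $1/\delta$ are bounded by powers of $n$, the cost is $n^3/3+n^2(\log n)^{O(1)}$. The factorization is used as a black box. If it is computed by fast matrix multiplication, the overhead is still nearly quadratic.

## 6. Comparison with existing algorithms.

For indefinite $A$, the bounds of Cheng and Higham [5, (3.5), (3.6)] are

$$\|E\|_2\le\lambda_{\max}(LL^T)\,\delta+\kappa_2(LL^T)\,|\lambda_{\min}(A)|,$$

$$\kappa_2(A+E)\le\kappa_2(LL^T)\max\Big(1,\frac{\lambda_{\max}(A)}{\lambda_{\min}(LL^T)\,\delta}\Big).$$

Up to $\varepsilon$, (5.3) and (5.4) are what these would give if $L$ were orthogonal. The later algorithms catalogued and developed by Fang and O'Leary [10] likewise have bounds that involve either the size of $A$ or the conditioning of a triangular factor. All of these methods have the advantage of returning explicit factors.

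The usual routes to (1.1) do not meet (O4). Orthogonal tridiagonalization costs $4n^3/3$ operations [12]. Contour methods with direct solves [13] use a factorization for each quadrature node. Randomized projection onto the semidefinite cone [16] relies on a good low-rank approximation of $A$.

The work closest in technique to Theorem 4.1 is that of Dereziński, Musco, and Yang [8] and Dereziński and Sidford [9]. By recursive sketched preconditioning, the latter solve systems that are well conditioned apart from $k$ large singular values in $\widetilde O(n^2+k^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. In our setting $k$ can be proportional to $n$ and can vary with the shift.

Several other ingredients are borrowed. Polynomial acceleration at every level of a recursion appears in the multilevel methods of Axelsson and Vassilevski [2]. Random transformations have been used to avoid pivoting [20] and to reveal rank [7]. The random cuts are a form of the shifting technique of Hochbaum and Maass [15]. To our knowledge, the window preconditioner and its analysis in Theorem 3.1 are new.

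Could the BBK factorization be improved in the same way, with no preparation? The next result shows that in the worst case this is as hard as starting with no factorization.

**Theorem 6.1.** *Let $m\ge2$ be a power of 2, let $G\in\mathbb R^{m\times m}$ be symmetric with $\|G\|\le1/2$, and let $0<\eta\le1/2$. There is a symmetric $A$ of order $n=O(m\log(1/\eta))$ and norm $O(m/\eta)$ with the following properties.*

(a) *$G$ is a principal submatrix of $A$.*

(b) *Both $A$ and its BBK factors can be written down in $O(n^2)$ operations.*

(c) *For all $\delta\ge0$,*

$$\mu_2(A,\delta)\le\mu_2(G,0)+\eta+\delta,\qquad\mu_F(A,\delta)\le\mu_F(G,0)+\sqrt n\,(\eta+\delta).$$

*Proof.* Let $H$ be the Sylvester Hadamard matrix of order $m$, with entries $\pm1$ and $H^TH=mI$, and let $r=\lceil\log_2(2/\eta^2)\rceil$. For $x_1,\dots,x_r,y,z\in\mathbb R^m$, with $x_{r+1}=y$, define $A$ by the quadratic form

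$$\frac2\eta\sum_{j=1}^r\|x_j-Hx_{j+1}\|^2+2y^Tz+z^TGz.$$

Order the variables as $x_1,\dots,x_r$, followed by the components $y_1,z_1,\dots,y_m,z_m$. Property (a) and the bounds on the order and the norm are clear. Forming $A$ needs no matrix product, since $H^TH=mI$.

BBK pivoting [5, section 2] accepts the leading diagonal entry if its modulus is at least $(1+\sqrt{17})/8\approx0.64$ times that of every entry below it. The components of the $x_j$ are therefore eliminated in order, with pivots $2/\eta$ and nonzero multipliers given by $-H$. The Schur complement is the matrix of $2y^Tz+z^TGz$.

The column of $y_1$ now has a zero diagonal entry and a single 1, in row $z_1$. The column of $z_1$ has largest off-diagonal entry 1 and a diagonal entry of modulus at most $1/2$. So the strategy takes the pivot $\left[\begin{smallmatrix}0&1\\1&g_{11}\end{smallmatrix}\right]$ without interchanges. The multipliers in row $z_j$ are $(g_{j1},0)$, those in row $y_j$ are zero, and the update to the remaining matrix vanishes. The same argument applies to each later pair, which proves (b).

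For (c), put $v_j=x_j-Hx_{j+1}$. From $x_{j+1}=H^{-1}(x_j-v_j)$ and $\|H^{-1}\|=m^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\|y\|\le m^{-r/2}\|x_1\|+\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

Hence

$$2|y^Tz|\le\eta\|z\|^2+\eta^{-1}\|y\|^2\le\eta\|z\|^2+\eta\|x_1\|^2+\frac2\eta\sum_j\|v_j\|^2 .$$

Thus $A\succeq\widehat G-\eta I$, where $\widehat G$ is $G$ padded with zeros. Adding $\max(-\widehat G,0)+(\eta+\delta)I$ to $A$ raises its smallest eigenvalue to at least $\delta$, which gives (c). □

Suppose that some procedure, given $A$, $\delta$, and the BBK factors, found in $\widetilde O(n^2)$ operations an $E$ with $A+E\succeq0$ and $\|E\|_2\le n^a\mu_2(A,\delta)$, for a fixed $a$. We allow $E$ to be implicit, provided that products with it cost $\widetilde O(n^2)$. For any fixed $b>0$, apply the procedure to the matrix of Theorem 6.1 with $\eta=\delta=m^{-a-b-1}$.

If $G\succeq0$, then $\|E\|_2=o(m^{-b})$ by (c). If $\lambda_{\min}(G)\le-m^{-b}$, then $\|E\|_2\ge m^{-b}$ by (a). The power method with a random start distinguishes these cases in $O(\log m)$ products. We would thus have an $\widetilde O(m^2)$ test of definiteness, to any inverse polynomial tolerance, for an arbitrary dense $G$ that has never been factorized. We know of no such test.

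## 7. Concluding remarks.

The answer to Cheng and Higham's question depends on how the factorization is obtained. For the BBK factorization, a nearly quadratic improvement to within any polynomial factor would yield a nearly quadratic approximate definiteness test. For the factorization of Algorithm RF, nearly quadratic work recovers the optimal perturbation in implicit form, to any prescribed tolerance and with any fixed probability less than 1.

These are asymptotic results. We have not tried to minimize the exponents, and with the stated parameters the algorithm is not competitive at practical dimensions. We have carried out neither a rounding error analysis nor numerical experiments. The polynomial dependence on $1/p$ comes from the possibility that a cut falls near the index $k$ of Theorem 3.1, and it would be useful to remove it. It also remains open whether an explicit triangular factor satisfying (5.3) can be computed at the leading-order cost of one factorization.
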